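\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A Converse Theorem for Angle-Constrained Formation Control\\ of Circular Robots with Equal or Unequal Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we ask which control laws allow circular robots in the plane to hold a formation by regulating the angles that their neighbors subtend. We consider memoryless, continuously differentiable laws that are the same for all robots and use no communication or common orientation. Suppose that such a law locally exponentially stabilizes every minimally and infinitesimally rigid target with unobstructed views and subtended angles below $60^\circ$. We prove that, to first order, it is a gradient law followed by a $2\times2$ matrix at each robot. If the radii are unknown in an interval of any positive length, the weight of a neighbor subtending the angle $\theta$ must be a power of $\sin(\theta/2)$, and every power works. The law of Chan, Jayawardhana, and Garcia de Marina fails this test. We give targets with $O(1/\eps)$ robots at which it is unstable, with exact set points, when one robot is larger by the factor $1+\eps$.
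\end{abstract}

\section{INTRODUCTION}
In distance-based formation control, each robot usually descends a sum of potentials attached to its edges. One such law locally stabilizes all minimally and infinitesimally rigid targets \cite{Krick}. This remains true for a large class of potentials \cite{Sun}, and when the robots deviate from the direction of steepest descent \cite{Bishop}. These conditions are sufficient. They leave open whether laws of another kind could do the same.

Chan, Jayawardhana, and Garcia de Marina \cite{Chan} carried the gradient design over to disks, each of which measures the internal angle between the two tangents to a neighbor. Their law is locally exponentially stable, prevents collisions between neighbors, and can be evaluated without knowing the radius. They take the radii to be equal for simplicity. The later elevation-angle approach \cite{ChenSun, Cheah} uses rods or balls of a common size.

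Two lines of work deal with unequal robots. When neighbors disagree on the desired distance, the formation typically distorts and keeps moving \cite{Mou}. A recent general theory of this effect starts from a stable nominal linearization \cite{Marina}. Under directed sensing, the linearization itself can be unstable. Belabbas \cite{Belabbas} found obstructions for a directed formation of four agents, and \cite{TZS, TZDS} give stability tests for a given controller and target.

Unequal radii need not cause any disagreement, since each robot can be given the angles that it actually sees in the target. As the law of \cite{Chan} does not contain the radius, one may then expect its guarantee to carry over. We show that it does not, and we determine how much freedom a redesign has. For the class of laws defined in Section~\ref{sec:setup}, our contribution is the following:
\textit{A law that locally exponentially stabilizes all unobstructed, minimally and infinitesimally rigid planar targets has the linearization of a gradient law, up to a $2\times 2$ matrix at each robot. With equal radii, any positive weight function can be used. With any positive tolerance on the radii, only the powers of $\sin(\theta/2)$ can be used.}

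We do not assume that the law has a potential or that it is a sum over neighbors. We know of no earlier converse of this kind, even for equal radii, where it is a statement about distance-based control. The proof borrows three ideas: detecting instability by a sign change in a factored determinant \cite{Belabbas}, the fact that parity is not the sign of a polynomial of low degree \cite{MP}, and von Staudt's classical argument on cross ratios.

Section~\ref{sec:prelim} gives the preliminaries and Section~\ref{sec:setup} states the problem. Section~\ref{sec:main} proves the converse theorem. Section~\ref{sec:ex} gives explicit unstable targets for the law of \cite{Chan}, and Section~\ref{sec:concl} concludes.

\textit{Notation.} For $a,b\in\RN^2$, we write $a\wedge b=a_1b_2-a_2b_1$. Two vectors are \textit{parallel} if $a\wedge b=0$, which includes opposite vectors. The rotation by $90^\circ$ is $J$. Disks are closed.

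\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Distance rigidity}
Consider an undirected graph with $n$ vertices, $m$ edges, and neighbor sets $\mathcal N_i$, placed at distinct points $p_i\in\RN^2$. Let $d_{ij}=\|p_j-p_i\|$ and $g_{ij}=(p_j-p_i)/d_{ij}$. The matrix $G\in\RN^{2n\times m}$ has one column for each edge $\{i,j\}$, with $g_{ij}$ in the rows of $i$, $g_{ji}$ in the rows of $j$, and zeros elsewhere. The edge lengths then satisfy $\dot d=-G^\top\dot p$. The trivial motions are spanned by $T\in\RN^{2n\times3}$, whose $i$th block is $[I_2,\ Jp_i]$, and $G^\top T=0$. The framework is \textit{minimally and infinitesimally rigid} if $m=2n-3$ and $G$ has full column rank.

\subsection{Internal angles and visibility}
A \textit{formation} is a framework with a disk $B_i$ of radius $r_i$ centered at each $p_i$. A neighbor $j$ subtends at $p_i$ the angle $\theta_{ij}$ given by
\begin{equation}
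s_{ij}:=\sin(\theta_{ij}/2)=r_j/d_{ij}.
\end{equation}
The two tangent bearings measured in \cite{Chan} are equivalent to the pair $(g_{ij},s_{ij})$, which we call a \textit{sighting}. The sightings of all neighbors of $i$ form its \textit{view}.

The \textit{sight region} from $i$ to $j$ is the convex hull of $p_i$ and $B_j$. A formation is \textit{clear} if its disks are pairwise disjoint and, for each ordered pair of neighbors, $s_{ij}<1/2$ and the sight region meets no third disk. The bound $s_{ij}<1/2$ is the restriction $\theta_{ij}<60^\circ$ of \cite{Chan}.

\begin{remark}\label{rem:clear}
Both sight regions of an edge $\{i,j\}$ miss $B_k$ if $p_k$ is farther than $r_k+\max\{r_i,r_j\}$ from the segment $p_ip_j$. A clear formation stays clear under small displacements and under the removal of robots or edges.
\end{remark}

\section{PROBLEM SETUP}\label{sec:setup}
Fix a tolerance $\eps\ge0$. All radii lie in $[1,1+\eps]$, and the robots move according to $\dot p_i=u_i$. A \textit{target} is a clear, minimally and infinitesimally rigid formation with $n\ge3$. Robot $i$ is given the exact set points $s^\star_{ij}=r_j/d^\star_{ij}$.

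A view is \textit{admissible} if it is the view from the center of a clear star and contains two non-parallel bearings. Every view in a target is admissible, and the admissible views with a given number of sightings form an open set.

A \textit{local law} is a rule, common to all robots, of the form
\begin{equation}\label{eq:law}
u_i=f\big(\{(g_{ij},s_{ij},s^\star_{ij})\}_{j\in\mathcal N_i}\big).
\end{equation}
It is symmetric in the neighbors and commutes with rotations. For each number of neighbors, it is $C^1$ near the arguments at which $s=s^\star$ and the view is admissible, and it vanishes at those arguments. The last requirement only says that targets are equilibria, because every admissible view occurs in a target (see the proof of Lemma~\ref{lem:minor}).

The \textit{gains} at an admissible view $\{(g_j,s_j)\}$ are the vectors
\[
K_j=-s_j\,\partial f/\partial s_j\in\RN^2,
\]
evaluated at $s^\star=s$. Each gain may depend on the entire view. Let $K\in\RN^{2n\times m}$ be obtained from $G$ by replacing each $g_{ij}$ with the gain of robot $i$ for neighbor $j$.

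Near a target, the errors $e_{ij}=\log(d_{ij}/d_{ij}^\star)=\log(s^\star_{ij}/s_{ij})$ are coordinates for the configurations modulo rigid motions. They obey an autonomous $C^1$ system
\begin{equation}\label{eq:error}
\dot e=-D^{-1}G^\top Ke+o(\|e\|),\qquad D=\operatorname{diag}(d_{ij}^\star).
\end{equation}
Its origin is exponentially stable if and only if the linearization is Hurwitz \cite[Cor.~4.3]{Khalil}. In particular, exponential stability requires
\begin{equation}\label{eq:det}
\det(G^\top K)>0.
\end{equation}

\noindent\textbf{Universal Stabilization Problem:} Call a local law \textit{$\eps$-universal} if the origin of \eqref{eq:error} is locally exponentially stable for every target, of any size, with radii in $[1,1+\eps]$. Determine which gains an $\eps$-universal law can have.

\section{THE GAINS OF A UNIVERSAL LAW}\label{sec:main}
We build targets around prescribed views and apply \eqref{eq:det} to them. From Lemma~\ref{lem:minor} through Proposition~\ref{prop:W}, the law is assumed to be $\eps$-universal.

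\subsection{Adding robots without occlusion}
Robot $j$ is \textit{exposed in the direction} $v$ if the half-strip $B_j+\RN_{\ge0}v$ meets no other disk. Such directions form an open set. The robot is \textit{exposed} if this set is nonempty.

\begin{lemma}\label{lem:star}
Consider a clear star with center $i$.

(a) Each leaf $j$ is exposed in the direction $g_{ij}$.

(b) The star stays clear if we add a leaf of radius $r_i$, with any $s\in(0,1/2)$, whose bearing makes an angle of at least $90^\circ$ with all other bearings.
\end{lemma}

\begin{proof}
Each leaf disk spans a convex cone with apex $p_i$ and half-angle below $30^\circ$. Two such cones share only the apex, since otherwise one disk would meet the sight region to the other. The half-strip in (a) lies in the cone of $j$ and has distance $d_{ij}-r_j>r_i$ from $p_i$. This proves (a).

In (b), the cone of the new leaf $c$ shares only the apex with that of any old leaf $b$. This settles the disjointness of the disks and the sight regions from $i$. The sight region from $b$ lies within $r_i$ of the segment $p_ip_b$, whose distance from $p_c$ is $d_{ic}>r_i+r_c$. The same holds with $b$ and $c$ exchanged.
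\end{proof}

\begin{lemma}\label{lem:far}
(a) Take finitely many clear formations and finitely many directions in which given robots are exposed. Translate the $a$th formation by $aLw$, where $w$ is parallel to none of these directions. For large $L$, the union is clear and these exposures persist.

(b) Let $v_1,\dots,v_q$ be pairwise non-parallel unit vectors. Add to a clear formation new robots of radius $1$ at $Lv_1,\dots,Lv_q$. Join them to each other arbitrarily, and join the $k$th to at most one old robot, which must be exposed in the direction $v_k$. For large $L$:
\begin{itemize}
\item the formation is clear;
\item the edges at each new robot are pairwise non-parallel;
\item the $k$th new robot is exposed in every direction $v$ with $v^\top v_k\ge0$;
\item any fixed exposure of an old robot in a direction other than $v_1,\dots,v_q$ persists.
\end{itemize}
\end{lemma}

\begin{proof}
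In (a), the disks of one formation become arbitrarily far from the sight regions, disks, and chosen half-strips of the others.

In (b), no three of $0,v_1,\dots,v_q$ are collinear, which gives the second claim. It also shows that the distance from a center to a non-incident edge tends to infinity when at least one of them is new, with one exception: an old center $p_l$ and a new edge from an old robot $j$ to $Lv_k$. That distance tends to the distance from $p_l$ to the ray $p_j+\RN_{\ge0}v_k$, which exceeds $r_l+r_j$ by exposure. Since $r_j\ge1$, Remark~\ref{rem:clear} gives the first claim.

The rays in the third claim lie in the half-plane $x^\top v_k\ge L$, whose distance from all other centers tends to infinity. Finally, the distance from $Lv_k$ to a fixed ray with another direction tends to infinity.
\end{proof}

\subsection{Test formations}
A \textit{gadget} is a clear formation that consists of a \textit{core} and of exposed leaves attached to it. Some leaves are marked as \textit{legs}. We use two types.
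\begin{itemize}
\item In a \textit{star gadget}, the core is one robot. It has two legs, with non-parallel bearings.
\item In a \textit{cycle gadget}, the core is a cycle. Each core robot has one leg, whose bearing is parallel to neither cycle edge at that robot.
\end{itemize}

We \textit{complete} a gadget as follows. Place four translated copies by Lemma~\ref{lem:far}(a). By Lemma~\ref{lem:far}(b), add two adjacent \textit{hubs}, two \textit{relays} for each leg, and one relay for each other leaf. Join every relay to its leaf and to both hubs. Since exposure is an open condition, the directions can be chosen so that the edges at each leaf are pairwise non-parallel. The completion is clear, and all its views are admissible.

A copy together with its relays is a \textit{module}. Assign every edge other than the hub edge to an owner, in this order:
\begin{enumerate}
\item each relay owns its two edges to the hubs;
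\item each leg owns its two edges to its relays;
\item the core owns its internal edges and its edges to the legs;
\item each other leaf owns its two edges.
\end{enumerate}
Each owner has two edges per robot, so $m=2n-3$. Let $G_a$ and $K_a$ be the square submatrices on the robots and edges of module $a\in\{1,2,3,4\}$. With the hubs and the hub edge listed last,
\begin{equation}\label{eq:blocks}
K=\begin{bmatrix}\operatorname{blkdiag}(K_a)&0\\ C_1\ \cdots\ C_4&k_0\end{bmatrix},
\end{equation}
and $G$ has the same form. In the order above, $G_a$ and $K_a$ are block triangular. Their diagonal blocks are one \textit{core block} and a $2\times2$ block for each relay and leaf. The $2\times 2$ blocks of $G_a$ are invertible. Hence the completion is a target whenever the four core blocks of $G$ are invertible.

\begin{lemma}\label{lem:minor}
In an admissible view, $g_b\wedge g_c\ne0$ implies $K_b\wedge K_c\ne0$.
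\end{lemma}

\begin{proof}
By Lemma~\ref{lem:star}(a), a clear star with this view is a gadget with legs $b$ and $c$. Its completion is a target, so $K$ has rank $2n-3$ by \eqref{eq:det}. If $K_b\wedge K_c=0$, all four module blocks of $K$ are singular. By \eqref{eq:blocks}, $K$ then has four independent left null vectors, a contradiction.
\end{proof}

\subsection{A condition on cycles}
A \textit{corner} is a clear star with three marked leaves: a predecessor $b$, a successor $c$, and a leg $\ell$, where $g_\ell$ is parallel to neither $g_b$ nor $g_c$. To a corner we attach
\begin{equation}\label{eq:xX}
x=-\frac{g_\ell\wedge g_c}{g_\ell\wedge g_b},\qquad
X=-\frac{K_\ell\wedge K_c}{K_\ell\wedge K_b}.
\end{equation}
Both numbers are finite and nonzero by Lemma~\ref{lem:minor}. After orienting the cycle of a cycle gadget, we obtain a corner, and hence numbers $x_i$ and $X_i$, at every core robot $i$.

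\begin{proposition}\label{prop:cycle}
In a cycle gadget, $\prod_i x_i=1$ implies $\prod_iX_i=1$.
\end{proposition}

\begin{proof}
\textit{First}, we compute the determinant of a core block. Let the cycle have length $k$. Denote by $b_i,c_i,\ell_i\in\RN^2$ the entries in the rows of robot $i$ for its predecessor, successor, and leg. Apply to these two rows the map
$y\mapsto(\ell_i^\top y/\|\ell_i\|^2,\ \ell_i\wedge y)$, which has determinant one, and expand along the leg columns. A cyclic bidiagonal matrix remains. Up to a sign that depends only on the ordering, the determinant is
\[
\prod_i(\ell_i\wedge c_i)-(-1)^k\prod_i(\ell_i\wedge b_i).
\]
For $G$ this is $\prod_ix_i-1$ times a nonzero continuous factor. For $K$ it is $\prod_iX_i-1$ times such a factor.

\textit{Next}, suppose that $\prod_ix_i=1$ and $\prod_iX_i\ne1$, and complete the gadget. By Lemma~\ref{lem:minor} and the first step, each module block $K_a$ is invertible. Choose a core robot that is an extreme point of the convex hull of the core. Its two cycle edges are not opposite, and by clearness they do not have the same direction. Turning its leg about it therefore changes $\prod_ix_i$ with nonzero derivative.

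In module $a$, turn this leg by the angle $\sigma_a\delta$, where $\sigma\in\{-1,1\}^4$ and $\delta>0$ is small. All $16$ formations are targets. The determinant of $K_a$ keeps its sign, whereas that of $G_a$ changes sign with $\sigma_a$. Thus
\begin{equation}\label{eq:parity}
\operatorname{sign}\prod_{a=1}^4\det G_a\det K_a=\pm\,\sigma_1\sigma_2\sigma_3\sigma_4,
\end{equation}
with the same choice of $\pm$ for all $\sigma$. No relay has moved, so the views of the hubs, and hence $C_a$ and $k_0$, do not depend on $\sigma$.

\textit{Finally}, let $T_a$ and $T_0$ be the rows of $T$ for module $a$ and for the hubs. Let $P$ be $T$ with the module rows set to zero. Since $G^\top T=0$, the product $[G,\,P]^\top[K,\,T]$ is block triangular, and
\[
\det(G^\top K)\det(T_0^\top T_0)=\det[G,\,P]\,\det[K,\,T].
\]
Here $\det(T_0^\top T_0)>0$, and $\det[G,\,P]$ is $\prod_a\det G_a$ times a factor independent of $\sigma$. A Schur complement in \eqref{eq:blocks} gives $\det[K,\,T]=Q(\sigma)\prod_a\det K_a$, where
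\[
Q(\sigma)=\det\Big[k_0,\ \ T_0-\sum_{a=1}^4C_aK_a^{-1}T_a\Big].
\]
By \eqref{eq:det} and \eqref{eq:parity}, the $16$ numbers $\sigma_1\sigma_2\sigma_3\sigma_4Q(\sigma)$ are nonzero and have the same sign.

However, only three columns of this $4\times4$ determinant vary, and the $a$th summand depends only on $\sigma_a$. By multilinearity, $Q$ is a sum of terms that each depend on at most three of the four signs. Hence $\sum_\sigma\sigma_1\sigma_2\sigma_3\sigma_4Q(\sigma)=0$, a contradiction.
\end{proof}

\subsection{From cycles to weights}
Two corners are \textit{twins} if their centers, predecessors, and successors agree in position and radius. Their legs and their other leaves may differ.

\begin{lemma}\label{lem:exchange}
Let $(\mathcal C_a,\mathcal C_a')$, $a=1,\dots,q$, be pairs of twins. If $\prod_ax(\mathcal C_a)=\prod_ax(\mathcal C'_a)$, then $\prod_aX(\mathcal C_a)=\prod_aX(\mathcal C_a')$.
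\end{lemma}

\begin{proof}
We build one cycle gadget from the unprimed corners and one from the primed corners, with the same translations and the same added robots. Separate the corners by Lemma~\ref{lem:far}(a), keeping the exposures of Lemma~\ref{lem:star}(a). Each predecessor and successor is then exposed in an open set of directions that is common to both formations.

Use Lemma~\ref{lem:far}(b) to give each predecessor and each successor two new neighbors, a leg and a \textit{connector}. Join the connector of the successor in corner $a$ to the connector of the predecessor in corner $a+1$, modulo $q$. This closes a cycle. In the same step, give a leg to every connector except one, called $o$. Choose the new directions parallel to no bearing in the corners. Then all leaves are exposed, and no leg is parallel to a cycle edge at its core robot.

The two cycle edges at $o$ are not parallel. Hence $x_o$ takes every nonzero value as the line of a leg at $o$ varies. Choose the line for which the product of all $x_i$ equals one. By hypothesis, it is the same line in both formations. By Lemma~\ref{lem:far}(b), $o$ is exposed in one of its two directions. Add the leg far out in that direction, using Lemma~\ref{lem:far}(b) with origin $p_o$. Every other leaf stays exposed, since it was exposed in more than one direction.

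Proposition~\ref{prop:cycle} now applies to both gadgets. All core robots other than the $q$ centers have the same view in both, so their factors $X_i$ cancel.
\end{proof}

\begin{lemma}\label{lem:twins}
Twins have the same ratio $X/x$.
\end{lemma}

\begin{proof}
Take a clear star with four distant leaves and pairwise non-parallel bearings. The twins with predecessor $1$, successor $2$, and legs $3$ and $4$ have the quotient
\[
\frac{x(\mathcal C)}{x(\mathcal C')}=\lambda:=\frac{(g_1\wedge g_4)(g_2\wedge g_3)}{(g_1\wedge g_3)(g_2\wedge g_4)}.
\]
This cross ratio takes every value other than $0$ and $1$. The quotient $1$ occurs for identical corners. By Lemma~\ref{lem:exchange} with $q=2$, there is a function $\chi$ on $\RN\setminus\{0\}$ such that
\[
X(\mathcal C)/X(\mathcal C')=\chi\big(x(\mathcal C)/x(\mathcal C')\big)
\]
for all twins. By the case $q=3$, it is multiplicative.

Any four vectors in the plane satisfy
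\begin{multline*}
(y_1\wedge y_4)(y_2\wedge y_3)+(y_1\wedge y_2)(y_3\wedge y_4)\\
=(y_1\wedge y_3)(y_2\wedge y_4).
\end{multline*}
Exchanging the leaves $2$ and $4$ therefore turns $\lambda$ into $1-\lambda$. The same identity for the gains gives $\chi(\lambda)+\chi(1-\lambda)=1$.

Taking $\lambda=a/(a+b)$ shows that $\chi$ is additive on the positive reals. It is positive there, since these are squares. So it is increasing and fixes the positive rationals, and hence fixes all positive reals. For $\lambda<0$, we get $\chi(\lambda)=1-\chi(1-\lambda)=\lambda$.
\end{proof}

\begin{proposition}\label{prop:W}
There is a continuous $W:(0,1/2)\to\RN_{>0}$ such that every corner satisfies
\begin{equation}\label{eq:W}
X/x=W(s_c)/W(s_b).
\end{equation}
\end{proposition}

\begin{proof}
Call two sightings $z,z'$ \textit{compatible} if they form the view from the center of a clear star with two leaves. Call them \textit{apart} if their bearings differ by at least $90^\circ$. By Lemma~\ref{lem:star}(b), pairwise apart sightings always occur in a clear star.

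\textit{First}, take a corner whose predecessor and successor have the sightings $z,z'$. Remove all other leaves, and add a leg with $s=1/4$ on the bisector of the larger angle between $z$ and $z'$ (counterclockwise from $z$ in case of a tie). This gives a twin whose view depends only on $z,z'$. By Lemma~\ref{lem:twins}, $X/x=\rho(z,z')$ for a function $\rho$ on the compatible pairs. It is nonzero, and $\rho(z',z)=1/\rho(z,z')$. It is continuous, as one sees by holding the leg fixed.

For a clear star with three leaves,
\begin{equation}\label{eq:cocycle}
\rho(z_1,z_2)\rho(z_2,z_3)=\rho(z_1,z_3).
\end{equation}
Indeed, for pairwise non-parallel bearings, put $\mu_{jk}=(K_j\wedge K_k)/(g_j\wedge g_k)$. The three values of $\rho$ are then $\mu_{23}/\mu_{13}$, $\mu_{13}/\mu_{12}$, and $\mu_{23}/\mu_{12}$. The other cases follow by continuity.

\textit{Next}, let $\zeta_1,\dots,\zeta_4$ be the sightings with $s=1/4$ along the four coordinate half-axes. Put $W(\zeta_1)=1$ and $W(\zeta_k)=\rho(\zeta_1,\zeta_k)$ for $k>1$. For any sighting $z$, put $W(z)=W(\zeta_k)\rho(\zeta_k,z)$, where $\zeta_k$ is apart from $z$. By \eqref{eq:cocycle}, this does not depend on $k$ and agrees with the four initial values. The function $W$ is continuous and nonzero on a connected set, so it is positive. Again by \eqref{eq:cocycle},
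\begin{equation}\label{eq:cob}
\rho(z,z')=W(z')/W(z)
\end{equation}
whenever $z,z'$ are compatible and apart from a common $\zeta_k$.

If no such $\zeta_k$ exists, the two bearings lie in opposite open quadrants. A sighting $z''$ on the bisector of their larger angle is apart from both and lies in one of the other two quadrants. Thus \eqref{eq:cob} holds for $(z,z'')$ and $(z'',z')$, and by \eqref{eq:cocycle} for $(z,z')$.

\textit{Finally}, $\rho$ is invariant under every rotation $U$. Hence $W(Uz)/W(z)$ takes the same value at compatible sightings. Any two sightings are apart from a common third one, so this value depends only on $U$. It defines a continuous homomorphism from the compact rotation group to $\RN_{>0}$, which must be trivial. So $W$ depends only on $s$.
\end{proof}

\subsection{The converse theorem}

\begin{theorem}\label{thm:main}
Let $\eps\ge0$ and consider a local law \eqref{eq:law}.

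(a) If the law is $\eps$-universal, there is a continuous function $W>0$ such that, at every admissible view,
\begin{equation}\label{eq:form}
K_j=W(s_j)\,Mg_j\quad\text{for all }j.
\end{equation}
Here $M\in\RN^{2\times2}$ is invertible and may depend on the view, but not on $j$.

(b) If in addition $\eps>0$, one can take $W(s)=s^\alpha$, with a single $\alpha\in\RN$ for all views.

(c) Conversely, let \eqref{eq:form} hold at every admissible view, with $W>0$ and $M+M^\top$ positive definite. If $\eps=0$ or $W(s)=s^\alpha$, the law is $\eps$-universal.
\end{theorem}

\begin{proof}
(a) Take $W$ from Proposition~\ref{prop:W}, and number the sightings so that $g_1\wedge g_2\ne0$. Define $M$ by \eqref{eq:form} for $j=1,2$. It is invertible by Lemma~\ref{lem:minor}. Let $g_j$ be parallel to neither $g_1$ nor $g_2$. For predecessor $2$, successor $j$, and leg $1$, equation \eqref{eq:W} reads
\[
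K_1\wedge K_j=K_1\wedge\big(W(s_j)Mg_j\big).
\]
The same holds with $K_2$ in place of $K_1$, which proves \eqref{eq:form}. For the remaining $j$, move that leaf slightly and use continuity.

(b) Let $t\in[1,1+\eps]$ and $d>2t$. Form a triangle from a robot of radius $t$ at $(0,0)$ and robots of radius $1$ at $(d,0)$ and $(0,d')$. For large $d'$, it is clear by Remark~\ref{rem:clear}.

Each vertex is exposed in the direction pointing away from the incenter, because this direction makes obtuse angles with both sides at the vertex. Add three legs by Lemma~\ref{lem:far}(b), with the incenter as origin. They lie on the angle bisectors, so all three $x_i$ equal one. Apply Proposition~\ref{prop:cycle} and \eqref{eq:W}. The two factors from the hypotenuse cancel, and we obtain
\[
\frac{W(t/d)}{W(1/d)}=\frac{W(t/d')}{W(1/d')}.
\]
Any two values of $d$ admit a common $d'$. Thus $W(ts)/W(s)$ is independent of $s\in(0,1/(2t))$.

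In other words, the increment of $w(y)=\log W(\exp y)$ over a step $h\in[0,\log(1+\eps)]$ depends only on $h$. This increment is continuous and additive in $h$, hence equal to $\alpha h$. So $w$ is affine and $W$ is a multiple of $s^\alpha$. The constant can be absorbed in $M$.

(c) For $\eps=0$, the weights $W(s_{ij})$ are symmetric in $i,j$. For a power, $s_{ij}^\alpha=r_i^{-\alpha}(r_ir_j/d_{ij})^\alpha$. In both cases $K=\mathcal MG\Lambda$, where $\Lambda$ is positive diagonal and the $i$th block of the block diagonal matrix $\mathcal M$ is a positive multiple of the matrix $M$ of robot $i$. Along the linearization of \eqref{eq:error},
\[
\tfrac{\mathrm d}{\mathrm dt}\,e^\top\Lambda De=-(G\Lambda e)^\top(\mathcal M+\mathcal M^\top)(G\Lambda e).
\]
This is negative definite because $G$ has full column rank.
\end{proof}

Part (c) is the usual descent argument, as in \cite{Sun, Bishop}. Parts (a) and (b) say that, once $W$ or $\alpha$ is chosen, at most four of the $2k$ gain entries of a robot with $k$ neighbors remain free. The theorem does not decide which matrices $M$ are allowed when $M+M^\top$ is not positive definite. For the following standard class of laws, no such gap remains.

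\begin{corollary}\label{cor:additive}
Let $u_i=\sum_{j\in\mathcal N_i}\varphi(s_{ij},s_{ij}^\star)g_{ij}$, where $\varphi$ is $C^1$ near the diagonal and zero on it. Put $\kappa(s)=-s\,\partial_1\varphi(s,s)$. For $\eps>0$, this law is $\eps$-universal if and only if $\kappa(s)=cs^\alpha$ on $(0,1/2)$ for some $c>0$ and $\alpha\in\RN$. It is then universal for every tolerance.
\end{corollary}

\begin{proof}
The gains are $K_j=\kappa(s_j)g_j$, so sufficiency follows from Theorem~\ref{thm:main}(c). For necessity, take three bearings at mutual angles of $120^\circ$, with arbitrary $s_j$. By \eqref{eq:form}, they are eigenvectors of $M$ with eigenvalues $\kappa(s_j)/s_j^\alpha$. Hence $M$ is scalar and $\kappa(s)=cs^\alpha$ with $c\ne0$. For $c<0$, the linearization would be the negative of a Hurwitz matrix.
\end{proof}

\begin{remark}
The elevation-angle laws \cite{ChenSun, Cheah} are built on the error $\varphi=1/s-1/s^\star$, which passes the test with $\alpha=-1$. Barriers are also possible. Fix $\beta\in(0,1)$ and take
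\[
\varphi=\frac{y-1}{y-\beta},\qquad y=\frac{s^\star}{s}=\frac{d}{d^\star}.
\]
Then $\kappa=1/(1-\beta)$. For all radii, the closed loop is the gradient flow of the sum over the edges of $d^\star\int_1^{d/d^\star}\frac{y-1}{y-\beta}\,\mathrm dy$. Each term is nonnegative and diverges as $d\downarrow\beta d^\star$. While the measurements remain available, the set where all $d_{ij}>\beta d^\star_{ij}$ is therefore invariant. Neighbors do not collide in this set if $\beta d^\star_{ij}\ge r_i+r_j$.
\end{remark}

\section{EXAMPLES}\label{sec:ex}
In our notation, the radius-free form of the law in \cite[Prop.~2]{Chan} is
\begin{equation}\label{eq:chan}
u_i=\sum_{j\in\mathcal N_i}4s_{ij}^3\,
\frac{(\cos\theta_{ij}-\cos\theta^\star_{ij})(\cos\theta^\star_{ij}-\frac12)}{(\cos\theta_{ij}-\frac12)^3}\,g_{ij}.
\end{equation}
Since $\cos\theta=1-2s^2$, its gain is
\[
\kappa(s)=64s^5/(1-4s^2)^2.
\]
The denominator comes from the collision barrier, and it is the reason why $\kappa$ is not a power. Thus \eqref{eq:chan} is $0$-universal, in agreement with \cite{Chan}, but it is not $\eps$-universal for any $\eps>0$.

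We now give targets at which its linearization has a positive eigenvalue. Let $0<\eps\le0.1$, $t=1+\eps$, and $\eta=t^2-1$. On an edge of length $d>2t$ between robots of radii $t$ and $1$, the gain of the larger robot divided by that of the smaller one is
\begin{equation}\label{eq:q}
q(d)=\frac{\kappa(1/d)}{\kappa(t/d)}=t^{-5}\Big(1-\frac{4\eta}{d^2-4}\Big)^2.
\end{equation}
This function is strictly increasing.

\subsection{Six robots}
\begin{proposition}
For every $\eps\in(0,0.1]$, the law \eqref{eq:chan} is unstable at a target with three robots of radius $1+\eps$ and three of radius $1$.
\end{proposition}

\begin{proof}
Put the large robots at distance $R$ from the origin, at the polar angles $0^\circ,120^\circ,240^\circ$. Put the small ones at distance $4$, at $60^\circ,180^\circ,300^\circ$. Join each large robot to each small one. For $R$ near $4$, the formation is clear by Remark~\ref{rem:clear}.

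A planar framework on this complete bipartite graph is infinitesimally rigid unless its six points lie on a conic \cite{BR}. Such a conic would be unique, hence invariant under rotation by $120^\circ$, hence a circle about the origin. So we have a target for $R\ne4$ near $4$.

Six edges have length $d_1=\sqrt{R^2-4R+16}$ and three have length $d_2=R+4$. Put $c_1=(R-2)/d_1$ and $c_2=(4-R/2)/d_1$. By symmetry, the radial displacements $\xi_1$ of all large robots and $\xi_2$ of all small robots span an invariant subspace of the linearization. On it,
\begin{align*}
e_1&=(c_1\xi_1+c_2\xi_2)/d_1,\qquad e_2=(\xi_1+\xi_2)/d_2,\\
\dot\xi_1&=-2c_1\kappa(1/d_1)e_1-\kappa(1/d_2)e_2,\\
\dot\xi_2&=-2c_2\kappa(t/d_1)e_1-\kappa(t/d_2)e_2.
\end{align*}
The determinant of this system is a positive multiple of
\[
(c_1-c_2)\big(c_1q(d_1)-c_2q(d_2)\big).
\]
At $R=4$, the second factor equals $(q(4)-q(8))/2<0$. For $R>4$, the first factor is positive. So the determinant is negative for $R$ slightly above $4$, and there is a positive eigenvalue.
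\end{proof}

\subsection{One large robot in a chain of triangles}
The preceding target is close to a configuration that is not infinitesimally rigid. The next one consists of triangles whose shapes do not depend on $\eps$.

Place $n=4N+2$ robots at $b_k=(8k,0)$ for $|k|\le N$, at $a_k=(8k,6)$ for $1\le|k|\le N$, and at $a_0=(0,3)$. The edges are all $a_kb_k$, $a_ka_{k+1}$, and $b_kb_{k+1}$, together with $b_ka_{k+1}$ and $b_{-k}a_{-k-1}$ for $0\le k<N$. The robot at $a_0$ has radius $t$, and all others have radius $1$.

The framework is built by attaching nondegenerate triangles along edges, so it is minimally and infinitesimally rigid. All edges have length at least $3$, and each center is at least $2.4>2t$ away from every non-incident edge. Hence it is a target.

\begin{proposition}
If $0<\eps\le0.1$ and $n\ge2+3/\eps$, the law \eqref{eq:chan} is unstable at this target.
\end{proposition}

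\begin{proof}
Write $K=\widetilde G\Lambda$, where the positive diagonal matrix $\Lambda$ holds, for each edge, the gain $\kappa$ used by an endpoint of radius $1$. Then $\widetilde G$ differs from $G$ only in the rows of $a_0$, where each bearing is multiplied by $q(d)$.

Let $\mathcal S\subset\RN^m$ consist of the edge vectors that are invariant under reflection in the vertical axis. It is invariant under $D$, $\Lambda$, $G^\top G$, and $G^\top\widetilde G$. It suffices to show that $G^\top\widetilde G$ has negative determinant on $\mathcal S$. Then $D^{-1}G^\top K$ has a negative real eigenvalue.

Let $w\in\RN^{2n}$ be the upward unit vector at $a_0$. For $\tau\in\mathcal S$, symmetry gives $(\widetilde G-G)\tau=w\,w^\top(\widetilde G-G)\tau$. By the formula for a rank-one update, the determinant has the sign of
\[
\Delta=1+w^\top(\widetilde G-G)\tau,\qquad\tau=(G^\top G)^{-1}G^\top w.
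\]
The vector $G\tau$ is $w$ minus its orthogonal projection on the trivial motions. That projection is $(0,1/n)$ at every robot.

Sum $p_i\wedge(G\tau)_i$ over the $2N$ robots to the right of the axis. The edges among these robots contribute zero, and so do the edges to the origin $b_0$. Only $a_0a_1$ remains, and
\[
24\,\tau_{a_0a_1}/\sqrt{73}=-8N(N+1)/n.
\]
The edges $a_0a_{\pm1}$ together therefore contribute $-2N(N+1)/n$ to $w^\top G\tau=1-1/n$. The edge $a_0b_0$ contributes the rest. Consequently,
\begin{equation}\label{eq:Delta}
n\Delta=1+(n-1)q(3)-2N(N+1)\big(q(\sqrt{73})-q(3)\big).
\end{equation}
From \eqref{eq:q} and $2\eps\le\eta\le0.21$, we get
\[
t^5\big(q(\sqrt{73})-q(3)\big)=\frac{256\eta}{345}\Big(2-\frac{296\eta}{345}\Big)\ge2.7\eps.
\]
Also $t^5<2$ and $t^5q(3)<1$. Hence $t^5n\Delta<(N+1)(4-5.4\eps N)$. This is negative because $\eps N\ge3/4$.
\end{proof}

For $\eps=0.1$, expression \eqref{eq:Delta} is already negative at $N=5$. Thus one robot that is $10\%$ larger than the others destabilizes a team of $22$.

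\section{CONCLUSIONS}\label{sec:concl}
For memoryless $C^1$ local laws in the plane, local exponential stability at all clear, minimally and infinitesimally rigid targets forces the linearization of a gradient law, up to a matrix at each robot. Any positive tolerance on the radii reduces the weights to the powers $\sin^\alpha(\theta/2)$, and these work for all radii. In particular, the stability theorem of \cite{Chan} does not extend to any tolerance that is uniform over the targets, even for six robots.

The exact set of allowed matrices $M$ remains open. Our results also do not cover three dimensions, laws with memory or communication, or laws that know more of the target than their own set points.

\begin{thebibliography}{99}
\bibitem{Krick} L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol. 82, no. 3, pp. 423--439, 2009.
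\bibitem{Sun} Z. Sun, S. Mou, B. D. O. Anderson, and M. Cao, ``Exponential stability for formation control systems with generalized controllers: A unified approach,'' \emph{Syst. Control Lett.}, vol. 93, pp. 50--57, 2016.
\bibitem{Bishop} A. N. Bishop, M. Deghat, B. D. O. Anderson, and Y. Hong, ``Distributed formation control with relaxed motion requirements,'' \emph{Int. J. Robust Nonlinear Control}, vol. 25, no. 17, pp. 3210--3230, 2015.
\bibitem{Chan} N. P. K. Chan, B. Jayawardhana, and H. Garcia de Marina, ``Angle-constrained formation control for circular mobile robots,'' arXiv:2005.04694, 2020.
\bibitem{ChenSun} L. Chen and Z. Sun, ``Gradient-based bearing-only formation control: An elevation angle approach,'' \emph{Automatica}, vol. 141, 2022.
\bibitem{Cheah} H. L. Cheah and M. Deghat, ``FTISS adaptive bearing-only formation tracking control with unknown disturbance rejection,'' arXiv:2412.15757, 2024.
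\bibitem{Mou} S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, ``Undirected rigid formations are problematic,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 10, pp. 2821--2836, 2016.
\bibitem{Marina} H. Garcia de Marina, ``A geometric theory of inconsistent measurements in distributed formation control,'' arXiv:2612.32482, 2026.
\bibitem{Belabbas} M.-A. Belabbas, ``Decentralized formation control part II: Algebraic aspects of information flow and singularities,'' arXiv:1101.2421, 2011.
\bibitem{TZS} L. Theran, D. Zelazo, and J. Sidman, ``A geometric view of formation control with application to directed sensing,'' arXiv:2512.06195, 2025.
\bibitem{TZDS} L. Theran, D. Zelazo, S. Dewar, and B. Schulze, ``Formation control from the generic combinatorial viewpoint: Edge dynamics and directed sensing,'' arXiv:2609.13423, 2026.
\bibitem{MP} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.
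\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{BR} E. D. Bolker and B. Roth, ``When is a bipartite graph a rigid framework?'' \emph{Pacific J. Math.}, vol. 90, no. 1, pp. 27--44, 1980.
\end{thebibliography}

\end{document}
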